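# One Envelope for All Surprises: A Short Proof of d-Tube Stability for the Nonlinear Youla Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit a theorem of Barbara, Wang, Megretski, and Manchester on discrete-time, partially-observed nonlinear plants with additive disturbances. The theorem assumes that a base control loop, an observer, and a Youla parameter are each contracting and Lipschitz. It also requires the observer to reproduce the undisturbed plant, the output maps to be Lipschitz, and the update maps to be Lipschitz in their inputs. Its conclusion is that the closed loop is d-tube contracting and d-tube Lipschitz. We give a short, self-contained proof of the full statement. The output of one scalar first-order filter serves as an envelope for the observer errors and for the differences between two closed-loop trajectories. A single telescoping lemma carries this envelope through the loop, changing only a constant factor. Both d-tube properties then follow from the scalar recursion.

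**Index Terms**—Youla parameterization, contraction, incremental stability, nonlinear observers

## I. Introduction

Learning a feedback controller is safer when every candidate is known to be stabilizing. The Youla parameterization [2] arranges this by adding to a base controller a free stable system $\mathcal Q$, which is driven by the prediction errors of an observer. Barbara, Wang, Megretski, and Manchester [1] call these errors "surprises" and take $\mathcal Q$ to be a recurrent equilibrium network [3].

For a nonlinear plant with partial measurements, disturbances can prevent this loop from contracting [1, Ex. 1]. The main theorem of [1], its Theorem 4, identifies what survives when the components are contracting and Lipschitz and the observer is correct (A1–A5 below). Trajectories approach each other up to a tube whose radius is proportional to the disturbance, and a matching $\ell_2$ inequality holds for the outputs. This paper simplifies the proof of that theorem.

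### A. Objectives of this Paper

We ask three things of the proof.

- **R1 Full strength:** It gives both conclusions of [1, Thm. 4], with the stated dependence on initial conditions, under the original hypotheses.
- **R2 Self-contained:** It imports no result on perturbations, series connections, or Lyapunov functions.
- **R3 One pass:** It estimates each component of the loop once, and that estimate serves both conclusions.

### B. Stability Proofs for Observer-Based Loops

The disturbance-free case was treated in [4] by following exponential convergence from the observer through $\mathcal Q$ to the base loop. Related disturbance-free results appear in [5]. Gokhale, Proskurnikov, Kawano, and Bullo [6] prove a continuous-time separation principle for contracting controllers and observers, without a Youla parameter. Both [4] and [6] convolve two exponentials, which gives separate cases for equal and unequal rates.

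The only proof of the full theorem that we know is the one in [1, App. A–B]. It has four ingredients:

1. A lemma on perturbations bounded by a constant plus a geometric sequence. This is deduced from [7, Lemma A.1], again with two cases.
2. A separate $\ell_2$ perturbation result, [7, Lemma A.2].
3. The fact that the series connection of $\mathcal Q$ and the base loop is contracting and Lipschitz.
4. Two chains of estimates, one pointwise and one in $\ell_2$.

We describe the thesis [7] only through its use in [1].

The duplication comes from the shape of the bound. A constant plus a geometric sequence forgets when the disturbance acted, so it cannot give the $\ell_2$ conclusion. We use a bound that retains this information and keeps its shape when it passes through a contracting system.

### C. Discounted Bounds and Telescoping

Both of our tools are classical. Restarting a system at each time and telescoping is the "Lady Windermere's fan" of numerical analysis [8]. Dominating signals by the output of a slow scalar filter is the idea behind normalization in robust adaptive control [9] and exponentially weighted input-to-state stability [10]. Incremental versions of such discounted bounds are studied in [11], [12].

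We also keep two ideas from the earlier Youla proofs. The plant is viewed as a perturbed copy of its observer, as in [1], and the components are visited in the order used in [4]. What we add is the choice of one envelope for the whole loop, fixed before any estimate is made.

### D. Contributions & Paper Outline

Under the hypotheses of [1, Thm. 4], we obtain the following.

- We prove a pointwise envelope bound for any two closed-loop trajectories, using one elementary lemma.
- We deduce the full theorem from this bound, with any rate below one that exceeds the three component rates.
- We show that the same argument gives the d-tube Lipschitz inequality in every $\ell_p$ norm.

Table I compares the two proofs. Sections II and III give the definitions and the controller, Section IV states the results, and Section V concludes. The whole proof of the theorem is in Appendices A and B.

**Table I.** Ingredients of the two proofs.

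| | Proof in [1] | This paper |
|---|---|---|
| Perturbation lemmas | three, two of them from [7] | one, proved here |
| Series-connection property | used | not used |
| Separate case for equal rates | yes | no |
| Estimates of loop signals | pointwise and $\ell_2$ | pointwise only |
| $\ell_2$ gains of $\mathcal Q$ and the base loop | used | not used |

### E. Notation

Time runs over $\mathbb N=\{0,1,\dots\}$. The Euclidean norm is $|\cdot|$, and $[a;b]$ stacks two vectors. For a sequence $a$, put

$$\|a\|_T=\Big(\sum_{t=0}^T|a_t|^2\Big)^{1/2},\qquad \|a\|_{T,\infty}=\max_{0\le t\le T}|a_t|,\qquad \|a\|_{-1,\infty}=0 .$$

Two trajectories are labeled by superscripts $a,b$, and $\Delta$ denotes their difference, as in $\Delta x=x^a-x^b$.

## II. Problem Formulation

### A. Problem Statement

The plant is

$$\mathcal G:\qquad x_{t+1}=f(x_t,\eta_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t. \tag{1}$$

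Here $x$ is the state, $u$ the control, $y$ the measurement, and $\eta$ a known input. The unknown disturbance is $d=[w;v]$ and the controlled output is $z=[x;u]$. We wish to bound the distance between two trajectories of (1) under the controller of Section III.

### B. Definitions of Stability & Robustness

The definitions are those used in [1]. The first two concern a system

$$\xi_{t+1}=F(\xi_t,\mu_t),\qquad \nu_t=H(\xi_t,\mu_t). \tag{2}$$

**Definition 1 (Contraction [13]).** System (2) is *contracting*, with rate $\alpha\in[0,1)$ and overshoot $\beta>0$, if any two trajectories with a common input satisfy $|\Delta\xi_t|\le\beta\alpha^t|\Delta\xi_0|$ for all $t$.

**Definition 2 (Lipschitz system).** System (2) is *Lipschitz* if there are $\gamma>0$ and a function $\kappa\ge0$ with $\kappa(\xi,\xi)=0$ such that any two trajectories satisfy

$$\|\Delta\nu\|_T\le\gamma\|\Delta\mu\|_T+\kappa(\xi_0^a,\xi_0^b)\qquad\forall T\in\mathbb N .$$

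**Definition 3 (d-tube properties [1]).** Take a system with state $\chi$, inputs $(\eta,d)$, and output $z$. It is *d-tube contracting* if any two trajectories with a common input satisfy

$$|\Delta\chi_t|\le\kappa_1(\chi_0^a,\chi_0^b)\,\alpha^t+\gamma_1\|d\|_{t-1,\infty}\qquad\forall t\in\mathbb N. \tag{3}$$

It is *d-tube Lipschitz* if any two trajectories satisfy, for all $T\in\mathbb N$,

$$\|\Delta z\|_T\le\gamma\big(\|\Delta\eta\|_T+\|\Delta d\|_T\big)+\gamma_2\big(\|d^a\|_T+\|d^b\|_T\big)+\kappa_2(\chi_0^a,\chi_0^b). \tag{4}$$

The rate $\alpha\in[0,1)$, the constants $\gamma,\gamma_1,\gamma_2>0$, and the functions $\kappa_1,\kappa_2\ge0$ are the same for all pairs of trajectories.

## III. Nonlinear Youla Parameterization

The controller of [1] consists of a base controller, an observer, and a Youla parameter:

$$
\begin{aligned}
\mathcal K_b:\quad& s_{t+1}=f_b(s_t,\eta_t,u_t,y_t), & u_t&=k(s_t,\eta_t,y_t)+\tilde u_t,\\
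\mathcal O:\quad& \hat x_{t+1}=f_o(\hat x_t,\eta_t,u_t,y_t), & \tilde y_t&=y_t-h(\hat x_t),\\
\mathcal Q:\quad& q_{t+1}=f_q(q_t,\eta_t,\tilde y_t), & \tilde u_t&=h_q(q_t,\eta_t,\tilde y_t).
\end{aligned}\tag{5}
$$

The plant and the first row of (5) form the *base loop* $\mathcal G_{\mathcal K_b}:(\eta,d,\tilde u)\mapsto z$, whose state is $\psi=[x;s]$. Write $\bar x=[x;s;q]$, and let $\tilde x=x-\hat x$ be the observer error. The state of the closed loop is $\chi=[\bar x;\tilde x]$.

The hypotheses of [1, Thm. 4] are as follows. The last one appears there without a label.

- **A1** *Base loop:* $\mathcal G_{\mathcal K_b}$ is contracting and Lipschitz.
- **A2** *Observer stability:* $\mathcal O$ is contracting, and it is Lipschitz from $(\eta,u,y)$ to $\hat x$.
- **A3** *Observer correctness:* $f(x,\eta,u)=f_o(x,\eta,u,h(x))$ for all $x,\eta,u$.
- **A4** *Regularity:* The update maps are piecewise differentiable, and the output maps $h,k,h_q$ are Lipschitz.
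- **A5** *Input dependence:* The maps $f,f_b,f_q$ are Lipschitz in their inputs, with constants independent of the state.

## IV. Results for Partially-Observed Nonlinear Systems

### A. d-Tube Contracting and Lipschitz Responses

Let $\alpha_\star$ be the largest of the contraction rates of $\mathcal G_{\mathcal K_b}$, $\mathcal O$, and $\mathcal Q$, and choose $\rho\in(\alpha_\star,1)$. To a pair of closed-loop trajectories we attach the scalar *envelope*

$$m_0=|\Delta\bar x_0|+|\tilde x_0^a|+|\tilde x_0^b|,\qquad m_{t+1}=\rho\,m_t+r_t, \tag{6}$$

where $r_t=|\Delta\eta_t|+|d_t^a|+|d_t^b|$. It depends only on the initial states and the external inputs.

**Theorem 1.** *Let A1–A5 hold, let $\mathcal Q$ be contracting and Lipschitz, and let $\rho\in(\alpha_\star,1)$.*

1. *There is a constant $C>0$ such that every pair of trajectories of (1), (5) satisfies*
$$|\Delta\chi_t|\le C\,m_t,\qquad|\Delta z_t|\le C\,m_{t+1}\qquad\forall t\in\mathbb N. \tag{7}$$
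2. *The closed loop is d-tube contracting with rate $\rho$, and d-tube Lipschitz. For some positive constants $\bar\gamma_i,\tilde\gamma_i$, one can take*
$$\kappa_i(\chi_0^a,\chi_0^b)=\bar\gamma_i\,|\bar x_0^a-\bar x_0^b|+\tilde\gamma_i\big(|\tilde x_0^a|+|\tilde x_0^b|\big),\qquad i=1,2. \tag{8}$$

Part 2 is [1, Thm. 4] with the rate made explicit.

The envelope can shrink by at most a factor $\rho$ per step, while each component forgets past errors at a strictly faster rate. One-step errors bounded by the envelope therefore add up to at most a constant multiple of the *same* envelope. This is Lemma 1 in Appendix A. The proof applies it along the chain

$$d\ \xrightarrow{\ \mathcal O\ }\ (\tilde x,\tilde y)\ \xrightarrow{\ \mathcal Q\ }\ (\Delta q,\Delta\tilde u)\ \xrightarrow{\ \mathcal G_{\mathcal K_b}\ }\ (\Delta\psi,\Delta z).$$

Properties (3) and (4) are then the $\ell_\infty$ and $\ell_2$ bounds for the filter (6).

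**Remark 1.** The range of rates cannot be extended to $\rho=\alpha_\star$. Take $f=\frac12x+u$, $h(x)=x$, $\mathcal K_b=0$, $f_o=\frac12\hat x+u$, $f_q=\frac12q$, and $h_q=q$, so that $\alpha_\star=\frac12$. With $d=0$, $\Delta x_0=0$, and $\Delta q_0=1$, we get $\Delta x_t=t\,2^{1-t}$.

### B. Other Norms and the Gain from Known Inputs

The theorem in [1] asserts only that its constants exist, and we do not optimize ours. Its proof does show that $\gamma$ in (4) can be an $\ell_2$ gain of the series connection of $\mathcal Q$ and $\mathcal G_{\mathcal K_b}$. Part 2 of the next result recovers this fact.

Call a trajectory *nominal* if $d=0$ and $\tilde x_0=0$. By A3, such a trajectory has $\hat x=x$ and $\tilde y=0$. Any $\ell_2$ gain of the series connection is therefore an admissible $\gamma_0$ below.

**Corollary 1.** *Under the hypotheses of Theorem 1:*

1. *Inequality (4) holds in every truncated $\ell_p$ norm, $1\le p\le\infty$, with $\kappa_2$ of the form (8) and constants independent of $p$.*
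2. *Suppose $\gamma_0>0$ satisfies $\|\Delta z\|_T\le\gamma_0\|\Delta\eta\|_T$ for all $T$ and all pairs of nominal trajectories with a common initial state. Then (4) and (8) hold with $\gamma=\gamma_0$.*

## V. Conclusions

Under A1–A5, with a contracting and Lipschitz Youla parameter, both d-tube properties follow from one pointwise estimate. Choosing an envelope slightly slower than every component removes the need to analyze series connections, to compare rates, or to repeat the argument in a second norm.

## Appendix

### A. Useful Lemma

**Lemma 1.** *Let (2) be contracting with rate $\alpha$ and overshoot $\beta$, and let $\xi$ be a state trajectory with input $\mu$. Let $\rho>\alpha$, and let $m$ be a nonnegative sequence with $m_{t+1}\ge\rho m_t$. Suppose that a sequence $\zeta$ and a constant $c\ge0$ satisfy*

$$|\zeta_0-\xi_0|\le c\,m_0,\qquad|\zeta_{t+1}-F(\zeta_t,\mu_t)|\le c\,m_{t+1}\qquad\forall t\in\mathbb N. \tag{9}$$

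*Then $|\zeta_t-\xi_t|\le\dfrac{c\beta}{1-\alpha/\rho}\,m_t$ for all $t\in\mathbb N$.*

*Proof.* For $j\ge0$, let $\xi^{(j)}$ be the solution with input $\mu$ that starts from $\zeta_j$ at time $j$. Put $\xi^{(-1)}=\xi$. Then (9) says that $|\xi^{(j)}_j-\xi^{(j-1)}_j|\le c\,m_j$ for every $j\ge0$. System (2) is time-invariant, so contraction applies from time $j$ and gives

$$|\xi^{(j)}_t-\xi^{(j-1)}_t|\le c\beta\,\alpha^{t-j}m_j\le c\beta\,(\alpha/\rho)^{t-j}m_t\qquad(t\ge j).$$

Sum over $j=0,\dots,t$. The differences telescope to $\xi^{(t)}_t-\xi^{(-1)}_t=\zeta_t-\xi_t$. ∎

### B. Proof of Theorem 1

Write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on the systems and on $\rho$, and not on the time or the trajectories. By (6),

$$m_t+r_t\le m_{t+1}/\rho. \tag{10}$$

In each use of Lemma 1 below, the initial distance is at most $m_0$. Only the one-step error in (9) needs checking.

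*1) Observer.* Apply A2 with $T=1$, equal initial states, and inputs that differ only in $y_0$. This shows that $f_o$ is Lipschitz in $y$, uniformly in its other arguments. Along either closed-loop trajectory, A3 gives $x_{t+1}=f_o(x_t,\eta_t,u_t,y_t-v_t)+w_t$. Hence

$$|x_{t+1}-f_o(x_t,\eta_t,u_t,y_t)|\lesssim|v_t|+|w_t|\lesssim m_{t+1}.$$

Use Lemma 1 with $\xi=\hat x$, $\zeta=x$, and $\mu=(\eta,u,y)$. The lemma holds for every input sequence, including this one generated by feedback. Since $\tilde y_t=h(x_t)-h(\hat x_t)+v_t$, A4 and (10) then give

$$|\tilde x^i_t|\lesssim m_t,\qquad|\tilde y^i_t|\lesssim m_{t+1},\qquad i\in\{a,b\}. \tag{11}$$

*2) Youla parameter.* Now let $\mu=(\eta,\tilde y)$. By (11), $|\Delta\mu_t|\le r_t+|\tilde y^a_t|+|\tilde y^b_t|\lesssim m_{t+1}$. Thus A5 gives

$$|q^a_{t+1}-f_q(q^a_t,\mu^b_t)|=|f_q(q^a_t,\mu^a_t)-f_q(q^a_t,\mu^b_t)|\lesssim m_{t+1}.$$

Lemma 1 with $\xi=q^b$ and $\zeta=q^a$ yields $|\Delta q_t|\lesssim m_t$. Since $h_q$ is Lipschitz, $|\Delta\tilde u_t|\lesssim m_{t+1}$.

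*3) Base loop.* Finally let $\mu=(\eta,d,\tilde u)$, so that $|\Delta\mu_t|\le r_t+|\Delta\tilde u_t|\lesssim m_{t+1}$. The update map of $\psi=[x;s]$ is

$$F(\psi,\mu)=[\,f(x,\eta,u)+w;\ f_b(s,\eta,u,y)\,],\qquad y=h(x)+v,\quad u=k(s,\eta,y)+\tilde u .$$

By A4 and A5 it is Lipschitz in $\mu$, uniformly in $\psi$. As in Step 2, $|\psi^a_{t+1}-F(\psi^a_t,\mu^b_t)|\lesssim m_{t+1}$. By A1, Lemma 1 applies with $\xi=\psi^b$ and $\zeta=\psi^a$, and yields $|\Delta\psi_t|\lesssim m_t$. The output $z=[x;u]$ is a Lipschitz function of $(\psi,\mu)$ by A4, so $|\Delta z_t|\lesssim m_{t+1}$. Also

$$|\Delta\chi_t|\le|\Delta\psi_t|+|\Delta q_t|+|\tilde x^a_t|+|\tilde x^b_t|\lesssim m_t .$$

This proves (7).

*4) d-tube contraction.* For a common input we have $r_t=2|d_t|$, and iterating (6) gives

$$|\Delta\chi_t|\le Cm_t\le Cm_0\,\rho^t+\frac{2C}{1-\rho}\,\|d\|_{t-1,\infty}.$$

This is (3), with $\kappa_1=Cm_0$ of the form (8).

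*5) d-tube Lipschitzness.* Let $S$ be the Euclidean norm of $(m_1,\dots,m_{T+1})$. By (6) and the triangle inequality, $S\le\rho(m_0+S)+\|r\|_T$. Therefore

$$\|\Delta z\|_T\le CS\le\frac{C}{1-\rho}\Big(m_0+\|\Delta\eta\|_T+\|d^a\|_T+\|d^b\|_T\Big). \tag{12}$$

This implies (4), with $\gamma=\gamma_2=C/(1-\rho)$ and with $\kappa_2=Cm_0/(1-\rho)$ of the form (8). ∎

### C. Proof of Corollary 1

Step 5 is valid in any $\ell_p$ norm, which proves Part 1.

For Part 2, let $\check z^a$ and $\check z^b$ be the outputs of the nominal trajectories with inputs $\eta^a$ and $\eta^b$, both started from $[\bar x_0^a;0]$. Then $\|\check z^a-\check z^b\|_T\le\gamma_0\|\Delta\eta\|_T$. Apply (12) to the pairs $(z^a,\check z^a)$ and $(\check z^b,z^b)$, each of which has a common known input. Adding the three bounds gives

$$\|\Delta z\|_T\le\gamma_0\|\Delta\eta\|_T+\frac{C}{1-\rho}\Big(m_0+\|d^a\|_T+\|d^b\|_T\Big),$$

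where $m_0$ belongs to the original pair. ∎
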